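\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\title{\textbf{\textsf{The Exact Limit of Patient Benefit in Response-Adaptive Randomization without Loss of Power}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Response-adaptive randomization (RAR) moves patients toward better treatments, usually at some cost in power. We determine how much can be gained when no such cost is accepted. Outcomes are normal, and a trial with $K$ treatments and a control must either retain the null hypothesis of equal effectiveness or name the best group. We call a design power-preserving if, with the same sample size and type I error rate, it is at least as powerful as equal randomization at every parameter value. The largest share of patients that such designs can guarantee to the best group in large trials is given by an explicit recursion. It is $1/2$ for $K=1$ and $23/45$ for $K=2$, exceeds $1/2$ for every $K\ge2$, and tends to $1/2$ as $K$ grows. For $K\ge2$ we construct designs that come arbitrarily close to this share. At every sufficiently large sample size they have exactly the nominal type I error rate, and strictly higher power and patient benefit than equal randomization at all alternatives with a unique best group. We also show that a power-preserving design can retain the null hypothesis only with exactly equal group sizes, and that it must give every group a fraction $K/(2K-1)$ of its equal share, up to rounding. This fraction is sharp, and it is a lower bound on the burn-in that Thompson sampling and its modifications would need to preserve power.
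\end{abstract}

\section{Introduction}
Response-adaptive randomization (RAR) uses the outcomes observed so far in a trial to steer later patients toward the treatments that appear to work best. Thompson sampling \citep{Thompson1933} is the best known example. The gain for the patients in the trial is usually paid for with less reliable conclusions \citep{Hu2003,Robertson2023}. Whether this price can be avoided has long been disputed, both with two groups \citep{Korn2011} and with several \citep{Trippa2012,Wathen2017}.

\citet{Pawel2025} proposed to shrink Thompson sampling toward equal randomization according to the posterior probability that all treatments are equally effective. Their simulations mostly showed the familiar trade-off. In some multi-arm settings, however, they found a ``window'' in which patient benefit improved while inferential performance hardly changed. A related practical question, the length of the initial burn-in period, has been studied by \citet{Tang2025} and \citet{Pin2025}. These studies compare selected designs in selected scenarios. They leave open how large such a window can be if power must be maintained in all scenarios.

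The bandit literature gives partial answers. Low regret limits the speed at which the best arm can be identified \citep{Bubeck2011}, and the trade-off is understood sharply when the trial length may depend on the data \citep{QinRusso2024}. For a fixed sample size and two normal groups, equal allocation has the best error exponent \citep{Kaufmann2016}. The work closest to ours is by \citet{Imbens2025}. Answering a question of \citet{Qin2022}, they showed that with three or more normal groups, suitable elimination designs have a better error exponent than equal allocation at every parameter value. Their comparison is asymptotic, involves no null hypothesis, and does not address patient benefit. The last two survivors in their designs have equal sizes, so the best group receives less than half of the patients. For binary outcomes, \citet{Bechhofer1982} saved observations without changing the probability of correct selection, by a curtailment argument that needs bounded outcomes.

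In this paper, we find the exact limit of patient benefit among all designs that never have less power than equal randomization. The requirement is imposed at the actual sample size and at all parameter values simultaneously. The answer is that slightly more than half of the patients can be given the best treatment, however many treatments there are beyond the first. The limit comes with an explicit quota for each inferior group, and with a design that attains all quotas at once.

Section~\ref{sec:limits} defines the problem and states the limits. Section~\ref{sec:design} describes the design that attains them, and Section~\ref{sec:implications} draws consequences for Bayesian RAR. Section~\ref{sec:discussion} closes with limitations and open problems. All proofs are in the appendices.

\section{Power-preserving RAR}
\label{sec:limits}
Consider a control and $K$ treatments, hence $k=K+1$ groups, and a trial with $n=km$ patients. Outcomes in group $i$ are independent $\mathrm N(\mu_i,\sigma^2)$ with known $\sigma$, and larger outcomes are better. As in \citet{Pawel2025}, the hypotheses are
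\begin{align*}
 &H_0\colon \mu_1=\dots=\mu_k,\\
 &H_i\colon \mu_i>\mu_l \text{ for all } l\ne i \qquad (i=1,\dots,k),
\end{align*}
where the control is simply one of the $k$ groups.

A \emph{design} allocates the patients one at a time. Each allocation may depend in any way on earlier allocations, earlier outcomes and external randomization. At the end, the design either retains $H_0$ or declares one group to be the best. Its type I error rate is the probability of a declaration under $H_0$. Its \emph{power} at $\mu\in H_i$ is the probability of declaring group $i$. Its \emph{patient benefit} is $\sum_i\mu_i\E_\mu N_i$, where $N_i$ is the final size of group $i$.

The benchmark is equal randomization (ER) with exactly $m$ patients per group and level $\alpha\in(0,1)$. Let $X_i$ be $\sqrt m/\sigma$ times the mean outcome in group $i$, and let $z^2$ be the $1-\alpha$ quantile of the $\chi^2_{k-1}$ distribution. ER retains $H_0$ if $\sum_i(X_i-\bar X)^2\le z^2$, and otherwise declares the group with the largest mean. This is also a Bayesian analysis. Under the default prior of \citet{Pawel2025}, which has mean zero and correlation $0.5$, the Bayes factor against $H_0$ is an increasing function of this sum of squares, and the largest mean identifies the most probable $H_i$.

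We call a design \emph{power-preserving} if its type I error rate is at most $\alpha$ and its power is at least that of ER at every $\mu\in H_1\cup\dots\cup H_k$.

\subsection{Quotas for the inferior groups}
It will turn out that a power-preserving design can declare a group only if this group has at least $m$ patients. A group is therefore out of the race once the others have used more than $(k-1)m$ patients. By then, the evidence against it must be as strong as a comparison of $m$ patients with $m$ patients. Suppose that the group of rank $i$ has $q_im$ patients at this moment. It can be compared with the pooled groups above it, but groups far below it are of no help. This suggests defining, successively for $i=k,k-1,\dots,2$,
\begin{equation}
\label{eq:quota}
 V_i=k-1-\sum_{l>i}q_l,\qquad \frac1{q_i}+\frac1{V_i}=2 .
\end{equation}
The share of patients left for the best group is
\[
 \rho_k=1-\frac1k\sum_{i=2}^kq_i .
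\]
In particular, $q_k=K/(2K-1)$, $\rho_2=1/2$ and $\rho_3=23/45$. Appendix~\ref{app:notation} shows that $\rho_k>1/2$ for all $k\ge3$, and that $\rho_k=1/2+\{1-\log2+o(1)\}/(2k)$ as $k\to\infty$.

\begin{theorem}
\label{thm:limits}
Let $k\ge2$. Every power-preserving design has properties (a) and (b) with probability one, for every $m$ and $\mu$.
\begin{itemize}
\item[(a)] It retains $H_0$ only if $N_1=\dots=N_k=m$, and it declares group $i$ only if $N_i\ge m$.
\item[(b)] Every group has $N_i>q_km-1$. For $k=2$ this forces $N_1=N_2=m$.
\end{itemize}
Moreover, the following holds as $m\to\infty$.
\begin{itemize}
\item[(c)] For every $\varepsilon>0$ there are means $\mu_1>\dots>\mu_k$ at which every sequence of power-preserving designs satisfies
$\Pr_\mu\{N_i\ge(q_i-\varepsilon)m\text{ for }i=2,\dots,k\}\to1$.
\end{itemize}
\end{theorem}

\subsection{More than two groups}
With two groups, Theorem~\ref{thm:limits} leaves no room for adaptation. With more than two, all of the room that it leaves can be used.

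\begin{theorem}
\label{thm:design}
Let $k\ge3$ and $\alpha\in(0,1)$, and let $\varepsilon>0$ be sufficiently small. There is an $m_0=m_0(k,\alpha,\varepsilon)$ such that, for every $m\ge m_0$, the design of Section~\ref{sec:design} has
\begin{itemize}
\item[(a)] type I error rate exactly $\alpha$;
\item[(b)] strictly higher power than ER at every $\mu$ with a unique best group;
\item[(c)] strictly higher patient benefit than ER at every $\mu\notin H_0$.
\end{itemize}
Moreover, the following holds as $m\to\infty$.
\begin{itemize}
\item[(d)] For every fixed $\mu$ with a unique best group, with probability tending to one, the inferior groups have the sizes $\lceil(q_i+\varepsilon)m\rceil$, $i=2,\dots,k$, and a group with a lower mean has a smaller size.
\end{itemize}
\end{theorem}

The threshold $m_0$ does not depend on $\mu$. Parts (b) and (c) therefore cover arbitrarily small effects, arbitrarily large effects and all near-ties. Theorem~\ref{thm:limits}(c) and Theorem~\ref{thm:design}(d) together give the limit.

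\begin{corollary}
For every $k\ge2$ and $\alpha\in(0,1)$,
\[
 \sup\ \inf_{\mu}\ \liminf_{m\to\infty}\frac{\E_\mu N_{\mathrm{best}}}{n}=\rho_k ,
\]
where the supremum is over sequences of power-preserving designs and the infimum is over $\mu$ with a unique best group.
\end{corollary}

Table~\ref{tab} gives numerical values. Its last column is the ceiling $1-Kq_k/k$ implied by Theorem~\ref{thm:limits}(b). Even a design tailored to one particular $\mu$ can thus gain only a few percentage points over $\rho_k$.

\begin{table}[htb]
\centering
\caption{Quotas of the inferior groups as fractions of $m$, and limiting shares of the best group.}
\label{tab}
\begin{tabular}{clccc}
\toprule
$K$ & $q_2,\dots,q_k$ & ER & $\rho_k$ & Ceiling\\
\midrule
1 & 1 & 50.0\% & 50.0\% & 50.0\%\\
2 & 0.800, 0.667 & 33.3\% & 51.1\% & 55.6\%\\
3 & 0.697, 0.632, 0.600 & 25.0\% & 51.8\% & 55.0\%\\
4 & 0.644, 0.607, 0.585, 0.571 & 20.0\% & 51.9\% & 54.3\%\\
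5 & 0.613, 0.589, 0.574, 0.563, 0.556 & 16.7\% & 51.8\% & 53.7\%\\
\bottomrule
\end{tabular}
\end{table}

\section{A design that attains the limit}
\label{sec:design}
The design has a main branch, which produces the patient benefit, and two rarely used auxiliary branches, which make the comparison with ER exact.

\subsection{The main branch}
Put $r_1=1$ and $r_i=\lceil(q_i+\varepsilon)m\rceil/m$ for $i\ge2$. Put also $L=m^{1/4}$ and $\tau=m^{1/8}$. Here $X_i$ is $\sqrt m/\sigma$ times the current mean of group $i$. Branch M proceeds as follows.
\begin{enumerate}
\item \emph{Burn-in.} Randomize $r_km$ patients to each group, and renumber the groups by decreasing mean.
\item \emph{Quotas.} Bring group $i$ up to $r_im$ patients.
\item \emph{Check for a clear leader.} Define the scores $Z_1=X_1$ and $Z_i=X_i+(k-i)\tau$ for $i\ge2$. Unless $Z_1-L\ge Z_2\ge\dots\ge Z_k$, complete every group to $m$ patients, analyze as ER does, and stop.
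\item \emph{Adaptation.} Group 1 starts as the \emph{current} group. All groups other than group 1 and the current group are \emph{waiting}. Before each allocation, update the scores and find the waiting group with the highest score.
\begin{itemize}
\item If it does not outscore the current group, the patient joins the current group.
\item If it does, and its size plus the number of remaining patients is at least $(1+\varepsilon)m$, it becomes current and receives the patient.
\item Otherwise the allocation is \emph{frozen}: all remaining patients join the current group.
\end{itemize}
\item \emph{Decision.} Declare whichever of group 1 and the final current group has the larger mean.
\end{enumerate}
If one group is clearly the best, it typically stays current throughout step 4. The other provisions of that step protect against a misleading start. A challenger is followed only if it can still collect enough patients to be declared, as Theorem~\ref{thm:limits}(a) demands. The terms $(k-i)\tau$ prevent ties among inferior groups from blocking step 3.

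\subsection{The auxiliary branches}
Branch M may lose an extremely small amount of power near ties, and its type I error rate is slightly above $\alpha$. Two branches repair this.

Branch B is a last-minute version of the elimination step of \citet{Imbens2025}. It allocates $m-k+1$ patients to every group. If then $\max_iX_i-\min_iX_i\ge2z+2$, it drops the lowest group, brings the others to $m+1$ patients, and declares the survivor with the largest mean. Otherwise it finishes as ER.

Branch T allocates as ER but changes the test. Write $\tilde x=x-\bar x\mathbf 1$ and $\varphi(x)=\{k/(k-1)\}^{1/2}(\bar x-\min_ix_i)$, and let
\[
 \mathcal C=\{x:\|\tilde x\|\le z,\ \varphi(x)\ge0.9z\},\qquad
 \mathcal D=\{x:\|\tilde x\|>z,\ \varphi(x)\le0.8z\}.
\]
Both sets have positive probability $\Pr_0$ under $H_0$ (Appendix~\ref{app:proof}). On $\mathcal C$, branch T declares the leading group with probability $b_1/\Pr_0(\mathcal C)$, where $b_1=\min\{\Pr_0(\mathcal C),\Pr_0(\mathcal D)\}/2$. On $\mathcal D$, it retains $H_0$ with probability $b_2/\Pr_0(\mathcal D)$. In all other cases it decides as ER.

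Before the trial starts, branch B is chosen with probability $1/m$, branch T with probability $\lambda=m^{-5k-3}$, and branch M otherwise. The number $b_2$ is set so that the overall type I error rate equals $\alpha$.

\section{Implications for Bayesian RAR}
\label{sec:implications}
Theorem~\ref{thm:limits}(a) supports the principle behind the method of \citet{Pawel2025}. Returning to equal allocation when the data are compatible with $H_0$ is necessary for preserving power, whatever the analysis. Step 3 of branch M applies the same principle to a broader null hypothesis, namely that the leader is tied with some competitor.

Theorem~\ref{thm:limits}(b) restricts the burn-in. Suppose that a method first allocates $b$ patients to each group, and afterwards never assigns a patient to any group with probability one. This covers Thompson sampling, its capped and power-transformed versions, and null hypothesis Bayesian RAR with any $\Pr(H_0)$. With positive probability, a given group then receives no further patient. Such a method can therefore preserve power only if
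\[
 b>\frac{K}{2K-1}\,m-1 .
\]
The burn-in must cover the whole trial for $K=1$, two thirds of it for $K=2$, and about half of it for large $K$. For example, a trial with normal outcomes, $K=2$ and $n=654$ would need at least 435 burn-in patients. No choice of prior or final analysis avoids this. The fraction $K/(2K-1)$ cannot be raised as a bound for general designs, since branch M adapts after a burn-in fraction $r_k$ that is arbitrarily close to it.

\section{Discussion}
\label{sec:discussion}
We have determined how much patient benefit RAR can deliver without giving up power anywhere. There is none with two groups. With three or more, a little over half of the patients can receive the best treatment, while the type I error rate is unchanged and power strictly increases. No design can guarantee a larger share.

The result describes a limit, and the design is not tuned for practice. We have not made $m_0$ explicit, and the proof would give a very large value. The share $\rho_k$ is approached only when the best group leads by many standard errors. Step 4 is deterministic given the data, which would invite selection bias in an unblinded trial. Conversely, a design that violates Theorem~\ref{thm:limits} loses power at some parameter value, but this loss may be small and may occur only at large effects.

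We have assumed normal outcomes with known variance that are observed immediately. The type I error rate refers to the global null hypothesis, and power to naming the best group. Binary outcomes, delayed outcomes and separate comparisons of each treatment with control may lead to different constants. It also remains open whether a rule whose randomization probabilities are posterior expectations can attain $\rho_k$ after a burn-in.

\appendix

\section{Notation and properties of the quotas}
\label{app:notation}
From now on, sizes are measured in units of $m$. One patient has size $h=1/m$, the trial has size $k$, and $n_l=N_l/m$. Draw a list of $n$ outcomes for each group in advance, and let all designs use the same lists. For $s\in\{h,2h,\dots,k\}$, let $X_l(s)$ be $\sqrt m/\sigma$ times the mean of the first $sm$ outcomes of group $l$, and let $S_l(s)=sX_l(s)$. With $\theta=\sqrt m\,\mu/\sigma$, the $S_l$ are independent Brownian motions with drifts $\theta_l$, observed on a grid. At a stopping time with group sizes $s_l$, the likelihood ratio of $\theta$ against $0$ is
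\begin{equation}
\label{eq:lr}
 \exp\Big[\sum_l\{\theta_lS_l(s_l)-s_l\theta_l^2/2\}\Big].
\end{equation}
In particular, null sets do not depend on $\theta$. Ties between observed means or scores are null events and are ignored.

Let $A$ be a set of $a$ groups with $1\le a\le k-1$. We say that $\theta$ has \emph{type} $(A,t)$ if the groups in $A$ share the largest mean and all other means are lower by at least $t\ge0$. Put $\gamma_a=a/\{2(a+1)\}$. For such $\theta$,
\begin{equation}
\label{eq:ss}
 \|\tilde\theta\|^2/2\ge a(k-a)t^2/(2k),\qquad a(k-a)/(2k)\ge\gamma_a,
\end{equation}
and the last inequality is strict if $a\le k-2$.

A \emph{comparison} consists of some groups outside $A$, at fixed sizes with total $x$, and some groups in $A$, at fixed sizes with total $y$. Its \emph{information} is $I=(1/x+1/y)^{-1}$. It \emph{fails up to} $\omega t$, where $0\le\omega<1$, if each of the former means is at least each of the latter minus $\omega t$. The pooled means then satisfy the same inequality, so this has probability at most
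\begin{equation}
\label{eq:comp}
 \exp\{-(1-\omega)^2It^2/2\}.
\end{equation}
Comparisons on disjoint sets of groups are independent, so their informations add. By convexity,
\begin{equation}
\label{eq:convex}
 1/x+1/y\le1/r+1/U\qquad\text{if } x,y\ge r,\quad x+y\ge r+U,\quad U\ge r>0 .
\end{equation}
ER retains $H_0$ with probability at most $\exp\{-(\|\tilde\theta\|-z)_+^2/2\}$. With \eqref{eq:ss} and \eqref{eq:comp}, this gives for $\theta$ of type $(A,t)$
\begin{equation}
\label{eq:er}
 \Pr\nolimits_\theta(\text{ER does not declare a group in }A)\le C\exp(-\gamma_at^2+Ct),
\end{equation}
where $C$ depends only on $k$ and $\alpha$.

\begin{lemma}
\label{lem:quota}
Let $k\ge3$ and $Q=\sum_{i=2}^kq_i$. Then $1/2<q_k<\dots<q_2<1<V_i$ and $(V_i/q_i)^2>k-1$ for all $i$. Furthermore, $\rho_k>1/2$, $\rho_k=1/2+\{1-\log2+o(1)\}/(2k)$, and
\begin{equation}
\label{eq:VQ}
 1/V_2+1/Q<k/(k-1).
\end{equation}
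\end{lemma}

\begin{proof}
Put $u_i=2V_i-1=V_i/q_i$. Then \eqref{eq:quota} gives
\[
 q_i=\frac12+\frac1{2u_i},\qquad u_i=k+i-3-\sum_{l>i}\frac1{u_l},\qquad
 \rho_k=\frac12+\frac1{2k}\Big(1-\sum_{i=2}^k\frac1{u_i}\Big).
\]
For $k=3$ we have $(u_3,u_2)=(3,5/3)$, and for $k=4$ we have $(u_4,u_3,u_2)=(5,19/5,241/95)$. All non-asymptotic claims follow directly in these cases. For example, the left side of \eqref{eq:VQ} is $63/44$ for $k=3$ and less than $1.1$ for $k=4$.

For $k\ge5$, the sum $\sum_{j=k-2}^{2k-4}1/j$ decreases in $k$ and is at most $19/20$. Downward induction on $i$ therefore gives $k+i-4<u_i\le k+i-3$ and $\sum_{l\ge i}1/u_l<1$. Hence $u_i$ increases in $i$, $u_i^2>(k-2)^2>k-1$, and $\sum_i1/u_i\to\log2$. Finally, $V_2>2$ and $Q>2$, which gives \eqref{eq:VQ}.
\end{proof}

\section{Proof of Theorem \ref{thm:limits}}
Parts (a) and (b) let the effect size diverge, a classical device in admissibility proofs \citep[e.g.,][]{Brown1979}. Part (c) uses the change of measure of \citet{Lai1985}.

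Let $E$ be an event of positive probability that is determined at a stopping time at which group $i$ has size $y$ and the other groups have total size $V$. Put $I=yV/(y+V)$. For either choice of sign, take $\theta_i=\pm tV/(y+V)$ and $\theta_l=\mp ty/(y+V)$ for $l\ne i$. Then $\theta_i-\theta_l=\pm t$ and $\sum_ls_l\theta_l^2=It^2$ on $E$. Restricting $E$ to a subset of positive probability on which the sums $S_l$ are bounded, \eqref{eq:lr} gives
\begin{equation}
\label{eq:lower}
 \Pr\nolimits_\theta(E)\ge c\exp(-It^2/2-C't)\qquad\text{for all }t>0,
\end{equation}
with $c>0$ and $C'$ not depending on $t$.

\paragraph{Part (a).}
Let group $i$ be lower by $t$ than all others, which are tied. Decision probabilities are continuous in $\theta$. The design therefore declares each $l\ne i$ at least as often as ER does. By \eqref{eq:er}, it retains $H_0$ or declares $i$ with probability at most $C\exp(-\gamma_{k-1}t^2+Ct)$. If one of these decisions occurred with positive probability together with $n_i=y<1$, then \eqref{eq:lower} would hold with $I=y(k-y)/k<2\gamma_{k-1}$. This is a contradiction as $t\to\infty$. So both decisions require $n_i\ge1$, and retaining $H_0$ requires this for all $i$.

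\paragraph{Part (b).}
Let $T_i$ be the first time at which the groups other than $i$ have total size $k-1+h$, and $T_i=\infty$ if this never happens. Thus $T_i<\infty$ exactly when $n_i<1$. Let $d_i$ be the size of group $i$ at time $T_i$, with $d_i=1$ if $T_i=\infty$, so that $n_i\ge d_i$. By (a) and \eqref{eq:er}, for $\theta$ of type $(\{i\},t)$,
\begin{equation}
\label{eq:out}
 \Pr\nolimits_\theta(T_i<\infty)\le C\exp(-t^2/4+Ct).
\end{equation}
If $\{T_i<\infty,\ d_i=y\}$ has positive probability, then \eqref{eq:lower} with $V=k-1+h$ forces $I\ge1/2$. Hence $y\ge V/(2V-1)>q_k-h$.

\paragraph{Part (c).}
For $k=2$ this follows from (b), so let $k\ge3$. We may take $\sigma=1$. For large $R$, let $\mu_1=0$ and $\mu_l=-R^l$ for $l\ge2$. Fix $2\le i\le j\le k$, put $M=R^{i+1}$, and define
\[
 \mu'_i=\frac M{2q_j},\qquad \mu'_l=-\frac M{2V_j}\quad(l<i),\qquad \mu'_l=\mu_l\quad(l>i).
\]
By \eqref{eq:quota}, group $i$ leads by at least $M$ under $\mu'$. So \eqref{eq:out} applies with $t=\sqrt mM$. Let $\Lambda$ be the log likelihood ratio of $\mu$ against $\mu'$ at time $T_i$. Then
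\[
 \Pr\nolimits_\mu(T_i<\infty,\ \Lambda\le mM^2/4-m^{2/3})\le e^{mM^2/4-m^{2/3}}\Pr\nolimits_{\mu'}(T_i<\infty)\to0 .
\]
Under $\mu$ we have $\Lambda=(m/2)\sum_{l\le i}s_l(\mu_l-\mu_l')^2+O_p(\sqrt m)$, where $s_l$ are the sizes at time $T_i$. Also $|\mu_l|\le M/R$ for $l\le i$. With probability tending to one, it follows that $T_i=\infty$ or
\[
 \frac{d_i}{q_j^2}+\frac{\sum_{l<i}s_l}{V_j^2}\ge2-\frac{C_k}R,
\]
where $C_k$ depends only on $k$.

Next, $s_l\ge\min(d_l,d_i)$ for every $l\neq i$. This is clear if $T_l\le T_i$. Otherwise the groups other than $l$ have total size at most $k-1$ at time $T_i$, while all groups together have size $k-1+h+d_i$, so $s_l>d_i$. Hence, with probability tending to one, $(d_2,\dots,d_k)\in[0,1]^{k-1}$ satisfies, for all $2\le i\le j\le k$,
\begin{equation}
\label{eq:system}
 d_i=1\qquad\text{or}\qquad \frac{d_i}{q_j^2}+\frac{k-1-\sum_{l>i}\min(d_l,d_i)}{V_j^2}\ge2-\zeta,
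\end{equation}
with $\zeta=2C_k/R$.

For $\zeta=0$, the system \eqref{eq:system} implies $d_i\ge q_i$ for all $i$. Otherwise take the largest $i$ with $d_i<q_i$, and the largest $j\ge i$ with $d_i<q_j$. For $l>j$ we have $\min(d_l,d_i)\ge q_l$, so the second numerator in \eqref{eq:system} is at most $V_j$. The left side is then less than $1/q_j+1/V_j=2$, a contradiction.

The solution sets of \eqref{eq:system} are compact and decrease to the solution set for $\zeta=0$. For small enough $\zeta$, all solutions therefore satisfy $d_i>q_i-\varepsilon$. Taking $R$ large proves (c). \qed

\section{Error probabilities of the main branch}
\label{app:main}
Let $k\ge3$. In this appendix and the next, $c$ and $C$ are positive constants that depend only on $k$, $\alpha$ and $\varepsilon$, and $m$ is sufficiently large in terms of these. The symbol $\eta$ denotes a quantity that is $O(m^{-p})$ for every $p$, uniformly in $\theta$. All three may change from line to line.

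Put $U_i=k-1-\varepsilon-\sum_{l>i}r_l$ and $\Delta q=\min_{2\le i<k}(q_i-q_{i+1})$. We take $\varepsilon<\Delta q/2$ so small that, for large $m$ and all $i\ge2$,
\begin{equation}
\label{eq:slack}
\begin{gathered}
 r_2\le1-c,\qquad U_i-kh\ge1,\qquad \frac1{r_i}+\frac1{U_i-kh}\le2-c,\\
 \frac1{U_2-h}+\frac1{\sum_{l\ge2}r_l}\le\frac k{k-1}-c .
\end{gathered}
\end{equation}
This is possible by Lemma~\ref{lem:quota}. For the third inequality, ignore rounding and note that the derivative of $1/r_i+1/U_i$ in $\varepsilon$ at zero is $-1/q_i^2+(k-i+1)/V_i^2<0$.

Let $O$ be the event that branch M reaches step 4. Let $\mathcal R$ be the event that $|X_l(s)-\theta_l|\le L/8$ for all $l$ and all $s\ge1/2$. Then $\Pr(\mathcal R^c)\le Cm\exp(-L^2/256)$. The condition in step 3 gives at once:
\begin{equation}
\label{eq:regular}
\begin{gathered}
 \text{on $O\cap\mathcal R$, the burn-in leader has a true mean that exceeds}\\
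 \text{all others by at least $3L/4$, and it stays current to the end.}
\end{gathered}
\end{equation}

For a small constant $\kappa>0$, define the error scales
\[
 e_a(t)=\exp\{-(\gamma_a+\kappa)t^2\}\quad(a\le k-2),\qquad
 e_{k-1}(t)=\exp(-\gamma_{k-1}t^2+\kappa t),\qquad e_k=0 .
\]
We take $\kappa\le\min(z/2,1/4)$, and small enough for the finitely many further requirements below.

\begin{lemma}
\label{lem:main}
If $\theta$ has type $(A,t)$, then
$\Pr_\theta(O,\ \text{branch M declares a group outside }A)\le\eta\,e_a(t)$.
\end{lemma}

\begin{proof}
By \eqref{eq:regular}, the event is contained in $\mathcal R^c$. This settles $t\le L/32$, where $e_a(t)\ge\exp(-L^2/1024)$. Let $t>L/32$ and fix a small $\omega>0$. For large $m$ we have $k\tau\le\omega t$, so an inequality between scores implies the same inequality between means up to $\omega t$. We may also assume that
\begin{equation}
\label{eq:jump}
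 |X_l(s+h)-X_l(s)|\le\omega t\qquad\text{for all $l$ and all $s\ge1$},
\end{equation}
because these differences are centered with variance at most $h$. The excluded event has probability at most $Cm\exp(-\omega^2t^2m/2)\le\eta e_a(t)$.

\emph{Structure of step 4.} We number the groups by their burn-in rank, and use a level argument of the kind known for greedy selection procedures \citep{Li2025}. Consider the moment of freezing, or the end of the trial if there is no freezing. At this moment, let $s_l$ be the group sizes, $w$ the current group, $j$ the waiting group with the highest score, and $\ell$ the score of $j$. Call a group \emph{active} if it has received a patient in step 4 before this moment. Groups $1$ and $w$ are active. Let $i\ge2$ be the largest index among $j$ and the active groups.

The highest waiting score never increases, since a group that returns to waiting has a lower score than the one that replaces it. Before freezing, a group receives a patient only when its score is at least the highest waiting score. Groups also become active in the order of their indices, by step 3. This gives the following facts.
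\begin{itemize}
\item[(F1)] Every group $l\notin\{1,w\}$ has final size $s_l$ and final score at most $\ell$.
\item[(F2)] Every group $l\le i$ is active or equal to $j$. It has score at least $\ell$ at a size $s_l'\ge r_l$, where $s_l'=s_l-h$ if it is active and $s'_l=s_l$ otherwise. Groups $l>i$ have size $r_l$.
\item[(F3)] $\sum_ls_l\ge k-1-\varepsilon+r_j\ge k-1-\varepsilon+r_i$, by the freezing rule.
\item[(F4)] If $w\ne1$, then $n_1=s_1\ge1+h$ and $n_w\ge1+\varepsilon$.
\end{itemize}
Call a comparison, or a pair of comparisons on disjoint groups, \emph{strong} if its information is at least $a/(a+1)+c$. We show that, with one exception, declaring a group outside $A$ makes a strong comparison fail up to $\omega t$.

\emph{Case 1: neither $1$ nor $w$ is in $A$.} Suppose first that $A=\{b\}$, and put $i'=\max(i,b)$. By (F1), (F2) and the ordering in step 3, all other groups $l\le i'$ have a score at least the final score of $b$, at size $s_l'$ if $l\le i$ and at size $r_l$ otherwise. Their total size $x$ is at least $1$, and $s_b\ge r_{i'}$. By (F3), $x+s_b\ge r_{i'}+U_{i'}-kh$. This comparison is strong by \eqref{eq:convex} and \eqref{eq:slack}.

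Suppose next that $2\le a\le k-2$. Compare the groups $l\le i$ outside $A$, at sizes $s_l'$ with total $x\ge1$, with all of $A$, whose total size is $y\ge2r_k>1$. At most $k-1-a$ groups are left out, each of size at most $r_{i+1}<1$. If at least one is left out, (F3) gives
\[
 x+y\ge k-1-\varepsilon+(r_i-r_{i+1})-(k-2-a)-kh\ge a+1+\Delta q-\varepsilon-(k+1)h .
\]
The final bound also holds if none is left out, since $r_i>1/2>\Delta q$. By \eqref{eq:convex} with $r=1$, the comparison is strong.

If $a=k-1$, then $w=1$, no other group is active, and $j=2$. By (F3), $s_1\ge U_2$. The comparison of group 1 at size $s_1-h$ with all other groups is strong by the last inequality in \eqref{eq:slack}.

\emph{Case 2: $w\ne1$, and one of $1,w$ is in $A$ while the other is declared.} Call the former $b$ and the latter $v$. Then $X_v(n_v)\ge X_b(n_b)$. By (F4), this comparison has information at least $1/2+c$, so it is strong if $a=1$. Let $a\ge2$ and $A'=A\setminus\{b\}$.

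Suppose that some group outside $A\cup\{v\}$ is active. By (F1) and (F2), its comparison with $A'$ also fails up to $\omega t$, and it has information at least $r_k(a-1)/a$. The two informations add up to more than $1-1/(2a)>a/(a+1)$, so the pair is strong.

Suppose that no such group is active. Then $A\cup\{v\}$ has final size at least $a+1+(k-1-a)(1-r_2)$. By (F1) and (F2),
\begin{equation}
\label{eq:last}
 X_1(n_1-h)\ge\ell\ge X_l(n_l)\qquad\text{for }l\in A'.
\end{equation}
Since $X_v(n_v)\ge X_1(n_1)$, \eqref{eq:jump} shows that the comparison of $v$ with $A$ at their final sizes fails up to $\omega t$. Both sides have size at least $1$, so it is strong if $a\le k-2$. If $a=k-1$, the two sizes add up to $k$, and that of $A$ is at least $1+r_k$. The comparison is then strong provided that $n_v\ge1+\varepsilon$.

\emph{The exception.} By (F4), it remains to treat $a=k-1$, $v=1$ and $n_1=1+x$ with $h\le x<\varepsilon$. Let $\bar X_A$ be the pooled final mean of $A$, and put $p=n_w/(k-1-x)\ge1/(k-1)$. By \eqref{eq:last} and $X_1(n_1)\ge X_w(n_w)$,
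\[
 \xi=pX_1(1+x)+(1-p)X_1(1+x-h)-\bar X_A\ge0 .
\]
For fixed labels and sizes, $\xi$ is normal with mean at most $-t$. With $\beta=1-(1-p)^2\ge1/(k-1)$, its variance is
\[
 \frac\beta{1+x}+\frac{1-\beta}{1+x-h}+\frac1{k-1-x}
 \le\frac k{k-1}-\frac{\beta x}{1+x}+\frac x{(k-1)(k-1-x)}\le\frac k{k-1},
\]
since $k-1-x\ge1+x$. So $\Pr(\xi\ge0)\le\exp(-\gamma_{k-1}t^2)$.

\emph{Conclusion.} There are at most $m^C$ choices of labels and sizes. For small $\omega$ and $\kappa$, \eqref{eq:comp} bounds the probability that some strong comparison fails by $m^C\exp\{-(\gamma_a+2\kappa)t^2\}$. The exception adds at most $m^C\exp(-\gamma_{k-1}t^2)$ when $a=k-1$. As $t>m^{1/4}/32$, both terms are at most $\eta e_a(t)$.
\end{proof}

\section{Proof of Theorem \ref{thm:design}}
\label{app:proof}
All three branches are symmetric in the group labels and invariant under a common shift of the outcomes. We may thus assume $0=\theta_1\ge\dots\ge\theta_k$, and we write $\Delta_l=-\theta_l$. If $g$ is a function of the outcome lists and the external randomization, with $|g|\le1$ and $g=0$ outside an event $H$, then
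\begin{equation}
\label{eq:lip}
 \big|\partial\E_\theta g/\partial\theta_l\big|=\big|\E_\theta[g\{S_l(k)-k\theta_l\}]\big|\le\{k\Pr\nolimits_\theta(H)\}^{1/2}.
\end{equation}

\subsection{Type I error rate}
Let $v_l$ be the unit vector with coordinate sum zero whose $l$th coordinate is negative and whose other coordinates are equal. Then $\varphi(x)=\max_l\langle\tilde x,v_l\rangle$, and $\langle v_l,v_j\rangle=-1/(k-1)$ for $l\ne j$. So $\mathcal C$ contains a neighborhood of $0.95zv_1$, and $\mathcal D$ contains a neighborhood of $-1.2zv_1$. Also, $\|\tilde x\|$ is bounded on $\mathcal D$.

For branch B, put $\delta=(k-1)h$, and let $G$ be the event that a group is dropped. On $G$, let $J_0$ and $J_1$ be the leading survivors at sizes $1$ and $1+h$, respectively. Let $H$ be the event that $|X_l(1)-X_l(1-\delta)|\ge1/2$ for some $l$. Then $\Pr_\theta(H)\le Ce^{-cm}$ for all $\theta$. On $G\setminus H$, the $X_l(1)$ have range greater than $2z+1$, and the dropped group does not lead. Therefore
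\begin{equation}
\label{eq:J0}
 \text{ER declares $J_0$ on $G\setminus H$.}
\end{equation}
By \eqref{eq:regular} and \eqref{eq:J0}, the type I error rates of branches M and B lie in $[\alpha,\alpha+\eta]$. That of branch T is $\alpha+b_1-b_2$. The overall rate is thus $\alpha$ for some $b_2\in[b_1,b_1+\eta/\lambda]\subset[b_1,2b_1]$. So the design is well defined, and (a) holds.

\subsection{Power}
Let $F_M(\theta)$ be the probability that branch M declares group 1, minus the same probability for ER. Define $F_B$ and $F_T$ likewise. We show that
\[
 F=(1-h-\lambda)F_M+hF_B+\lambda F_T
\]
is positive unless $\theta=0$.

Let $t_0\ge1$ be a constant that is fixed in Step 2. Let $a$ be the largest index with $\Delta_a\le t_0$, put $A=\{1,\dots,a\}$, and put $t=\Delta_{a+1}>t_0$ if $a<k$. Obtain $\theta^\circ$ from $\theta$ by raising $\theta_2,\dots,\theta_a$ to zero. If $a<k$, then $\theta^\circ$ has type $(A,t)$. Under $\theta^\circ$, each branch declares group 1 with $1/a$ times the probability of declaring a group in $A$, and so does ER.

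\paragraph{Step 1: branch M.}
This branch differs from ER only on $O$. If $a\ge2$, then \eqref{eq:regular} gives $\Pr(O)\le\eta$ along the segment from $\theta$ to $\theta^\circ$. If $a=1$, then $\theta=\theta^\circ$. By \eqref{eq:lip} and Lemma~\ref{lem:main},
\begin{equation}
\label{eq:FM}
 F_M(\theta)\ge F_M(\theta^\circ)-\eta\Delta_a,\qquad F_M(\theta^\circ)\ge-\eta e_a(t)\quad(a<k).
\end{equation}

\paragraph{Step 2: branch T.}
By \eqref{eq:lip}, $F_T(\theta)\ge F_T(\theta^\circ)-C\Delta_a$. If $a\le k-2$, then boundedness of $\|\tilde x\|$ on $\mathcal D$ and the strict inequality in \eqref{eq:ss} give, for small $\kappa$,
\[
 F_T(\theta^\circ)\ge-\Pr\nolimits_{\theta^\circ}(\mathcal D)\ge-Ce_a(t).
\]
If $a=k-1$, put $t'=t\{(k-1)/k\}^{1/2}$. The density of $\tilde X$ under $\theta^\circ$ relative to $H_0$ is $\exp(t'\langle\tilde x,v_k\rangle-\gamma_{k-1}t^2)$. The part of $\mathcal C$ with $\langle\tilde x,v_k\rangle\ge0.9z$ has null probability at least $\Pr_0(\mathcal C)/k$, and there the leader is in $A$. Hence
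\[
 aF_T(\theta^\circ)\ge b_1e^{-\gamma_{k-1}t^2}\big(e^{0.9zt'}/k-2e^{0.8zt'}\big).
\]
We fix $t_0$, depending only on $k$ and $\alpha$, so that the bracket is at least $e^{0.9zt'}/(2k)$ for $t>t_0$. Since $\kappa\le z/2$, this gives $F_T(\theta^\circ)\ge ce_{k-1}(t)$.

\paragraph{Step 3: the gain of branch B.}
Write $F_B=R+\sum_{j=2}^k\Gamma_j$, where
\begin{align*}
 R&=\Pr(G,\ J_0=1)-\Pr(G,\ \text{ER declares }1),\\
 \Gamma_j&=\Pr(G,\ J_0=j,\ J_1=1)-\Pr(G,\ J_0=1,\ J_1=j).
\end{align*}
Exchanging the outcomes of groups $1$ and $j$ up to size $1+h$ maps the two events in $\Gamma_j$ onto each other. This is the exchange argument of ranking and selection \citep{Bahadur1952}. By \eqref{eq:lr},
\begin{equation}
\label{eq:swap}
 \Gamma_j=\E_\theta\Big[\mathbf 1(G,\ J_0=j,\ J_1=1)\big(1-e^{-\Delta_j\{S_1(1+h)-S_j(1+h)\}}\big)\Big]\ge0 .
\end{equation}
We claim that
\begin{equation}
\label{eq:gain}
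 \Gamma_a\ge m^{-5k-1}\Delta_a\quad(a\ge2),\qquad \Gamma_{a+1}\ge m^{-5k-1}e_a(t)\quad(a\le k-2).
\end{equation}

Fix $j$ and a level $\ell$. Let $d$ be a group with the lowest true mean among those other than $1$ and $j$. Put $y_1=y_j=\ell$, put $y_d=\min(\theta_d,\ell-3)-2z-4$, and put $y_l=\min(\theta_l,\ell-3)$ for the remaining groups. Split each outcome list into consecutive blocks of sizes $1-\delta$, $\delta$ and $h$. The block means, on the scale of $X_l$, are independent with expectation $\theta_l$ and variance the reciprocal of the block size. Consider the event that
\begin{itemize}
\item all three block means of each group $l\notin\{1,j\}$ lie in $[y_l-1,y_l]$;
\item all three block means of group $j$ lie in $[\ell,\ell+h/4]$;
\item the first two block means of group 1 lie in $[\ell-h/4,\ell]$, and the third lies in $[\ell+1,\ell+2]$.
\end{itemize}
On this event, group $d$ is dropped, $J_0=j$, $J_1=1$ and $S_1(1+h)-S_j(1+h)\ge h/4$. Bounding the normal densities from below on these $3k$ intervals, \eqref{eq:swap} gives
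\[
 \Gamma_j\ge c\,h^{9k/2+1}\min(\Delta_j,1)\exp\Big\{-\frac{1+h}2\sum_l(|y_l-\theta_l|+2)^2\Big\}.
\]
For $j=a$, take $\ell=0$, so that the sum is bounded. For $j=a+1\le k-1$, take $\ell=-t/(a+1)$ and $d=k$. Up to additive constants, $|y_l-\theta_l|$ is then at most $t/(a+1)$ for $l\le a$, at most $at/(a+1)$ for $l=j$, and zero for $l>j$. The sum is thus at most $2\gamma_at^2+Ct$. Both claims in \eqref{eq:gain} follow for large $m$.

\paragraph{Step 4: the loss of branch B.}
By \eqref{eq:J0}, $R$ is the expectation of a function that vanishes outside $H$. Hence $|R|\le Ce^{-cm}$, and \eqref{eq:lip} gives $R(\theta)\ge R(\theta^\circ)-\eta\Delta_a$. If $a<k$ and $t\le L$, then $e_a(t)\ge e^{-\sqrt m}$, and so $R(\theta^\circ)\ge-\eta e_a(t)$.

Let $t>L$ and $a\le k-2$. By symmetry, $-R(\theta^\circ)$ is at most the probability that $G$ occurs, ER declares a group $d\in A$, and $J_0\notin A$. On this event, $d$ is the dropped group. If $a=1$, two other groups exceed $d$ at size $1-\delta$, a failed comparison with information $2(1-\delta)/3$. If $a\ge2$, then $J_0$ exceeds all of $A\setminus\{d\}$ at size $1$, and a second group outside $A$ exceeds $d$ at size $1-\delta$. These disjoint comparisons have total information $(a-1)/a+(1-\delta)/2$. In both cases the information exceeds $a/(a+1)$ by a constant. So \eqref{eq:comp} again gives $R(\theta^\circ)\ge-\eta e_a(t)$.

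Let $t>L$ and $a=k-1$. Here we bound $R+\Gamma_k$ instead. It is the expectation of a bounded function that vanishes unless $H$ occurs, or $G$ occurs and $k\in\{J_0,J_1\}$. Along the segment from $\theta$ to $\theta^\circ$, the latter event implies $\mathcal R^c$. Since $\Gamma_j(\theta^\circ)=0$ for $j\le a$, \eqref{eq:lip} gives
\[
 (R+\Gamma_k)(\theta)\ge F_B(\theta^\circ)-\eta\Delta_a\ge-\Pr\nolimits_{\theta^\circ}(G,\ J_1=k)-\eta\Delta_a .
\]
If $d\in A$ is dropped and $J_1=k$, then
\[
 \xi=\frac1a\sum_{l\in A\setminus\{d\}}\{S_k(1+h)-S_l(1+h)\}+\frac1{a(a+1)}\sum_{l\ne d}\{S_l(1-\delta)-S_d(1-\delta)\}\ge0 .
\]
Up to size $1-\delta$, the increments of $S_k$ have coefficient $a/(a+1)$ in $\xi$, and those of the other groups have coefficient $-1/(a+1)$. After that, the coefficients are $(a-1)/a$ for group $k$ and $-1/a$ for the other survivors. So $\xi$ has mean $-tW$ and variance $W$ under $\theta^\circ$, where
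\[
 W=(1-\delta)\frac a{a+1}+(\delta+h)\frac{a-1}a=\frac a{a+1}+h\,\frac{a^2-a-1}{a(a+1)}\ge\frac a{a+1}.
\]
Here we used $\delta=ah$ and $a\ge2$. Therefore $\Pr_{\theta^\circ}(G,J_1=k)\le k\exp(-\gamma_{k-1}t^2)\le\eta e_{k-1}(t)$.

\paragraph{Step 5: combining the branches.}
Recall that $h=1/m$ and $\lambda=m^{-5k-3}$. If $a\le k-2$, then \eqref{eq:FM}, \eqref{eq:gain} and Steps 2 and 4 give
\[
 F(\theta)\ge(m^{-5k-2}-C\lambda-\eta)\{\Delta_a+e_a(t)\}>0 .
\]
If $a=k-1$, they give
\[
 F(\theta)\ge(m^{-5k-2}-C\lambda-\eta)\Delta_a+(c\lambda-\eta)e_a(t)>0 .
\]
If $a=k$, then $\theta^\circ=0$ and all $\Gamma_j(0)$ vanish. Also $F(0)=0$, because the design and ER both declare group 1 with probability $\alpha/k$. The bounds on the changes from $\theta^\circ$ to $\theta$ then give $F(\theta)\ge(m^{-5k-2}-C\lambda-\eta)\Delta_k$. None of the constants depends on $\theta$, so (b) follows.

\subsection{Patient benefit}
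Up to a positive factor, the gain in patient benefit over ER is $\sum_l\Delta_l(1-\E_\theta n_l)$. It is zero in branch T.

In branch B, let $p_d$ be the probability that group $d$ is dropped. The gain equals
\[
 h\sum_{l<d}(\theta_l-\theta_d)(p_d-p_l).
\]
Exchanging the outcomes of $l$ and $d$ up to size $1-\delta$ shows that, for $l<d$,
\[
 p_d-p_l=\E_\theta\Big[\mathbf 1(d\text{ is dropped})\big(1-e^{-(\theta_l-\theta_d)\{S_l(1-\delta)-S_d(1-\delta)\}}\big)\Big]\ge0 .
\]
With probability at least $c$, we have $X_k(1-\delta)\le\theta_k-2z-2$ while all other means are at least $\theta_k$. So $p_k-p_1\ge c\min(\Delta_k,1)$, and the gain is at least $ch\Delta_k\min(\Delta_k,1)$.

In branch M, $n_l-1$ vanishes outside $O$ and has mean zero at $\theta=0$. If $\Delta_k\le1$, then \eqref{eq:regular} and \eqref{eq:lip} show that the gain is at least $-\eta\Delta_k^2$. If $\Delta_k>1$, note that on $\mathcal R$ every inferior group has $n_l\le1$, by \eqref{eq:regular}. The gain is then at least $-\eta\Delta_k$. The overall gain is therefore at least $(ch^2-\eta)\Delta_k\min(\Delta_k,1)$, which proves (c).

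\subsection{Limiting allocation}
Fix $\mu$ with a unique best group, so that all nonzero differences between the $\theta_l$ are of order $\sqrt m$. With probability tending to one, branch M is chosen and $|X_l(s)-\theta_l|\le\tau/4$ for all $l$ and all $s\ge1/2$. On this event, the burn-in ranking agrees with every strict inequality between the true means. Each mean moves by at most $\tau/2$ in step 2, so $Z_2\ge\dots\ge Z_k$. The best group leads by more than $L+k\tau$, so $O$ occurs. By \eqref{eq:regular}, the best group receives all remaining patients. This proves (d). \qed

\end{document}
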